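# When Embedding Models Disagree: The Limits of Procrustes Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two embedding models can agree on almost all pairwise similarities and differ sharply on the rest. Such exceptions can dominate the squared error on which Procrustes bounds rely, so we determine how far these bounds extend to other losses. The alignment bound of Maystre et al. (2025) holds, with its constant unchanged, exactly for the losses that are concave on a log–log scale with slopes between 0 and 1. Cross-model scores are more fragile, even when arbitrary linear maps are allowed. In dimension $D$, the worst-case ratio of score error to dot-product error is $\Theta(D^{|1-p/2|})$ under the loss $t^p$, and it is infinite under every loss that is not equivalent to a power. Squared error is therefore the only loss, up to equivalence, with a dimension-free guarantee. If a fraction $\eta\le 1/D$ of the dot products is arbitrary, the worst-case fraction of misaligned objects is $\Theta(\sqrt{D\eta})$. The fraction of wrong scores is $\Theta(D\eta)$ when the other dot products are exact, and it jumps to $\Theta(\sqrt{D\eta})$ when they carry arbitrarily small noise.

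## 1 Introduction

Retrieval and recommendation systems often compare vectors produced by different embedding models. A common way to make them comparable is to apply an orthogonal map to one model's output. Maystre et al. (2025) justify this practice with a tight bound. If $x_i,y_i\in\mathbf R^D$ represent the same object under two models, then

$$
\min_{Q\in\mathcal O_D}\mathbf E_i\|Qx_i-y_i\|^2\le\sqrt{2D\,\mathbf E_{i,j}(x_i^\top x_j-y_i^\top y_j)^2}. \tag{1}
$$

They deduce a guarantee for the cross-model scores $(Qx_i)^\top y_j$. Both results concern mean squared errors, which leaves three situations unexplained.

**Localized drift.** Retraining may change a few similarities completely while leaving the others nearly intact. We would like most objects to remain accurately aligned, however large those few changes are.

**Robust objectives.** Alignments can be fitted with absolute, Huber or truncated losses. Bound (1) does not say whether agreement under such a loss implies that a good alignment exists.

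**Reliable scores.** When queries and documents are embedded by different models, the number of wrong scores can matter more than their mean squared error.

These situations raise one question: for which ways of measuring error does agreement on dot products imply that two models can be aligned, and at what cost? Section 3 answers it for every nondecreasing loss. Section 4 constructs the examples that limit any further improvement. In one of them, each object changes its cosine similarity with just one other object, yet every linear map gets a constant fraction of all scores wrong.

**Contributions.** We characterize the losses to which (1) extends, with the optimal constant. We determine, for every loss and up to constant factors, how much score errors can exceed dot-product errors. We also find the worst-case effect of a given fraction of outlying dot products. Our lower bounds on scores hold for all linear maps, and orthogonal maps match them.

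### 1.1 Preliminaries and notation

Let $X,Y\in\mathbf R^{D\times N}$ have columns $x_i,y_i$, and let $\mathcal O_D$ be the orthogonal group. We write $\mathbf E_i$ for the average over objects, and $\mathbf E_{i,j}$ and $\mathbf P_{i,j}$ for averages and proportions over all $N^2$ ordered pairs. The *dot-product error* and the *score error* of a matrix $A\in\mathbf R^{D\times D}$ are

$$
K_{ij}\doteq x_i^\top x_j-y_i^\top y_j,\qquad S_{ij}(A)\doteq(Ax_i)^\top y_j-y_i^\top y_j .
$$

Measuring scores against $x_i^\top x_j$ instead amounts to exchanging the models and transposing $A$. We call $X$ and $Y$ *$(\delta,\eta)$-close* if $\mathbf P_{i,j}[|K_{ij}|>\delta]\le\eta$.

A *loss* is a nondecreasing function $[0,\infty)\to[0,\infty)$ that vanishes at $0$ but not everywhere. Two losses are *equivalent* if each is at most a constant multiple of the other. The power $t^0$ denotes the indicator of $t>0$. A loss $\psi$ is *admissible* if

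$$
u\mapsto\log\psi(e^u)\quad\text{is finite and concave on }\mathbf R,\text{ with all slopes in }[0,1].
$$

We describe examples by *types*. A type is a pair $(x,y)$, and its *mass* is the fraction of objects equal to it. Repeating objects realizes any rational masses. Lower bounds on score errors persist when we append zero coordinates, since the scores then depend only on the corresponding block of $A$.

## 2 Related work

**Procrustes perturbation bounds.** Tu et al. (2016) and Pumir et al. (2021) bound the Procrustes distance using the Frobenius norm of $K$ and a smallest singular value. Arias-Castro et al. (2020) treat all Schatten norms, and Gupta et al. (2026) align multimodal models using well-conditioned anchors. Bound (1) needs no conditioning assumption, and Harvey et al. (2024) give a related bound for centered embeddings. Alestalo et al. (2001) study uniform approximation when every distance is nearly preserved.

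**Cross-model scores.** For unit vectors, Maystre et al. (2025, Corollary 2) bound $\mathbf E_{i,j}S_{ij}(Q^\star)^2$ by the right-hand side of (1), where $Q^\star$ is the least-squares alignment. A dimension-free estimate is known from low-rank matrix recovery (Bhojanapalli et al., 2016; see also the proof of Lemma 6 of Ge et al., 2017):

$$
\mathbf E_{i,j}S_{ij}(Q^\star)^2\le\tfrac{1+\sqrt2}{2}\,\mathbf E_{i,j}K_{ij}^2. \tag{2}
$$

**Sparse low-rank matrices.** A rank-$r$ matrix whose density of nonzero entries is a small multiple of $1/r$ has a zero submatrix of linear size. Greedy arguments of this kind appear in work on the log-rank conjecture (Gavinsky and Lovett, 2014; Sudakov and Tomon, 2023; Hunter et al., 2024). They anticipate the threshold $\eta\approx1/D$ in the noiseless case. Musco et al. (2019) reweight leverage scores to show that, outside a few rows, a low-rank matrix cannot concentrate on a sparse pattern. Theirs is the closest precedent we know for Theorem 3(a).

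**Changes of density.** Our upper bounds adapt the variational idea behind the positions of Lewis (1978) and Forster (2002), the scatter estimators of Maronna (1976), and the minimal vectors of Kempf and Ness (1979). The exponent in Theorem 2 corresponds to Lewis's exponent $|1/p-1/2|$ for subspaces of $L_p$. Our lower bounds use a theorem of Kashin (1977) and stability arguments of Hyers (1941) and Ng and Nikodem (1993).

## 3 Sharp bounds beyond squared error

We begin with the aligned vectors. Squared distances and dot products scale in the same way, so we apply the same loss to both in (1).

**Theorem 1.** *Let $\psi$ be a loss, and consider the statement that, for all $D$, $N$ and $X,Y\in\mathbf R^{D\times N}$,*

$$
\inf_{Q\in\mathcal O_D}\mathbf E_i\,\psi(\|Qx_i-y_i\|^2)\le C\sqrt{D\,\mathbf E_{i,j}\,\psi(|K_{ij}|)^2}. \tag{3}
$$

*(a) It holds with $C=\sqrt2$ if and only if $\psi$ is admissible. In that case the infimum is attained.*

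*(b) It holds with some finite $C$ if and only if $\psi$ is equivalent to an admissible loss.*

*(c) It never holds with $C<\sqrt2$.*

*Proof (sketch).* The entry $K_{ij}$ is an indefinite inner product of the stacked vectors $(x_i,y_i)$ and $(x_j,y_j)$. We minimize a potential built from $\psi$ over the linear maps preserving this inner product. The first-order condition controls the lengths of the transformed vectors. A rounding step then produces a random orthogonal map whose expected squared errors are at most these squared lengths. Explicit examples force concavity and the slope condition. Appendices A.1 and A.2 give the full proof. ∎

As functions of the squared residual $s$, admissible losses include the truncated loss $\min(s,1)$, the Cauchy loss $\log(1+s)$, and the Huber loss, equal to $s$ for $s\le1$ and $2\sqrt s-1$ otherwise. In each case $s\psi'(s)/\psi(s)$ is nonincreasing with values in $[0,1]$. Ordinary concavity is not enough: (3) fails for $\psi(s)=s+\sqrt s$ with every constant.

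**Corollary 1.** *For $0\le p\le2$,*

$$
\min_{Q\in\mathcal O_D}\mathbf E_i\|Qx_i-y_i\|^p\le\sqrt{2D\,\mathbf E_{i,j}|K_{ij}|^p}.
$$

*In particular, if $X,Y$ are $(0,\eta)$-close, some $Q$ satisfies $Qx_i=y_i$ for all but a fraction $\sqrt{2D\eta}$ of the objects. For $\eta\le1/(2D)$, no smaller fraction can be guaranteed.*

*Proof.* Take $\psi(s)=s^{p/2}$. For the last claim, divide mass $\mu$ equally among the $2D$ types $(e_k,0)$ and $(0,e_k)$, and give the remaining mass to $(0,0)$. Then $\mathbf P_{i,j}[K_{ij}\ne0]=\mu^2/(2D)$, and every $Q$ misaligns a fraction $\mu$ of the objects. ∎

We next ask how far (2) extends. For a loss $\ell$, let $\Lambda^{\rm orth}_\ell(D)$ be the least constant $\Lambda$ such that

$$
\inf_{A\in\mathcal O_D}\mathbf E_{i,j}\,\ell(|S_{ij}(A)|)\le\Lambda\,\mathbf E_{i,j}\,\ell(|K_{ij}|)
$$

for all $N$ and all $X,Y\in\mathbf R^{D\times N}$. Set it to $\infty$ if there is no such constant. Define $\Lambda^{\rm lin}_\ell(D)\le\Lambda^{\rm orth}_\ell(D)$ in the same way, with $A$ ranging over $\mathbf R^{D\times D}$.

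**Theorem 2.** *If $\ell$ is equivalent to $t^p$ for some $p\ge0$, then*

$$
c_\ell\,D^{|1-p/2|}\le\Lambda^{\rm lin}_\ell(D)\le\Lambda^{\rm orth}_\ell(D)\le C_\ell\,D^{|1-p/2|}
$$

*for all $D$, with positive constants depending only on $\ell$. The lower bound is witnessed by unit vectors. For every other loss, $\Lambda^{\rm lin}_\ell(D)=\infty$ for all $D\ge1$.*

*Proof (sketch).* For $p<2$, a sparse matrix $K$ can force dense score errors (Section 4.1). For $p>2$, a uniformly small $K$ can force a few large score errors (Section 4.2). Two one-dimensional examples show that a finite constant makes $\log\ell(e^u)$ both nearly concave and nearly convex (Appendix A.3). The upper bound is proved in Appendix A.1. ∎

**Corollary 2.** *If $X,Y$ are $(0,\eta)$-close, some $Q\in\mathcal O_D$ has $\mathbf P_{i,j}[S_{ij}(Q)\ne0]\le2D\eta$. For $D\ge3$ and $0<\eta\le1/D$, there are $(0,\eta)$-close embeddings with unit-norm columns for which every matrix $A$ has $\mathbf P_{i,j}[S_{ij}(A)\neq0]\ge cD\eta$, where $c>0$ is absolute.*

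*Proof.* The first claim is the case $p=0$ of inequality (7) in Appendix A.1. For the second, let $d=\lfloor(D-1)/2\rfloor\ge D/4$, and choose a rational $\mu\in[\frac12\sqrt{D\eta},\sqrt{D\eta}]$. Give total mass $\mu$ to the example of Proposition 1 below, placed in the first $2d$ coordinates, and give the rest to $(e_D,e_D)$. A fraction $\mu^2/(4d)\le\eta$ of the dot products changes, and a fraction at least $c_0\mu^2/16$ of the scores is wrong. ∎

One might expect Corollary 2 to survive a little noise in the remaining dot products, provided that we tolerate proportionally small score errors. The next theorem shows that it does not.

**Theorem 3.** *(a) Let $X,Y$ be $(\delta,\eta)$-close. There are $Q\in\mathcal O_D$ and a set $\mathcal I$ omitting at most a fraction $2\sqrt{D\eta}$ of the objects such that*

$$
\|Qx_i-y_i\|^2\le4\sqrt D\,\delta\quad\text{and}\quad|S_{ij}(Q)|\le\sqrt{8D}\,\delta\qquad\text{for all }i,j\in\mathcal I .
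$$

*In particular, $\mathbf P_{i,j}[|S_{ij}(Q)|>\sqrt{8D}\,\delta]\le4\sqrt{D\eta}$.*

*(b) Let $D\ge3$, $0<\delta\le1$ and $0<\eta\le1/D$. There are $(\delta,\eta)$-close embeddings with unit-norm columns such that, for every matrix $A$, at least a fraction $\sqrt{D\eta}/6$ of the objects have $\|Ax_i-y_i\|^2\ge3/4$, and*

$$
\mathbf P_{i,j}\Big[|S_{ij}(A)|\ge\tfrac13\sqrt{\delta/D}\Big]\ge\frac{\sqrt{D\eta}}{24}.
$$

We prove (a) in Appendix A.1 and (b) in Section 4.3. As $\delta\to0$, the score errors in (b) exceed every tolerance of the form $C(D)\delta$, while their frequency stays fixed. Proposition 2 shows that the accuracy $\sqrt D\,\delta$ in (a) also has the right order.

**Comparison to prior work.** For $\psi(s)=s$, Theorem 1 recovers (1). For $p=2$, the upper bound of Theorem 2 is the known estimate (2) with a slightly worse constant. To our knowledge, the two characterizations and the dimension-dependent lower bounds for linear maps are new.

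For $(\delta,\eta)$-close embeddings, (1) gives no information unless the norms are bounded. For unit vectors, (1) and Markov's inequality bound the fraction of objects with squared error above $t$ by $\sqrt{2D(\delta^2+4\eta)}/t$. This is vacuous for $t\le\sqrt{8D\eta}$, whereas Theorem 3 reaches $t=4\sqrt D\,\delta$ however small $\delta$ is.

The least-squares alignment itself cannot give these guarantees. In dimension one, give a small mass $\nu$ to the type $(b,-b)$ and the rest to $(1,1)$. Less than a fraction $2\nu$ of the dot products changes. For large $b$, least squares chooses $Q=-1$ and misaligns a fraction $1-\nu$ of the objects.

## 4 Lower-bound constructions

We give three examples. The first turns sparse errors into dense ones, the second turns small errors into large ones, and the third combines outliers with noise. All three develop the tightness example of Maystre et al. (2025), in which one model flips the sign of half of the vectors.

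### 4.1 Spreading a few changes over many scores

We use Kashin's theorem in the following form (Kashin, 1977; see Ball, 1997, Lecture 4). There is an absolute constant $c\in(0,1]$ such that every $\mathbf R^d$ has orthonormal bases $(u_l)$ and $(v_l)$ with

$$
\sum_{l=1}^d\big(|r^\top u_l|+|r^\top v_l|\big)\ge c\sqrt d\,\|r\|\qquad\text{for all }r\in\mathbf R^d. \tag{4}
$$

**Proposition 1.** *There is an absolute $c_0>0$ with the following property. For every $d\ge1$, there are $X,Y\in\mathbf R^{2d\times4d}$ with unit-norm columns such that each row of $K$ has exactly one nonzero entry, equal to $\pm3/2$, and every matrix $A$ has $|S_{ij}(A)|\ge c_0/\sqrt d$ for at least $c_0d^2$ pairs.*

*Proof.* Let $\gamma=\sqrt3/2$. For each $k\le d$, take the following two pairs of *twins* in $\mathbf R^d\oplus\mathbf R^d$:

$$
x=(u_k,0),\quad y=(\tfrac12u_k,\pm\gamma e_k);\qquad\qquad x=(\tfrac12v_k,\pm\gamma e_k),\quad y=(v_k,0).
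$$

Between an object built from $u_k$ and one built from $v_l$, both dot products equal $\frac12u_k^\top v_l$. Within either family, objects with different indices are orthogonal in both models. Twins have dot product $1$ in one model and $-1/2$ in the other. This proves the claim about $K$.

Let $A_0$ be the upper-left $d\times d$ block of $A$, and set $P=A_0-\frac12I$ and $R=\frac12A_0-I$. Group the rows and columns of $S(A)$ by twins. Associate with each row group its residual $r$, equal to $Pu_k$ or $Rv_k$. By bilinearity, the means of the $2\times2$ blocks in that row group are the $2d$ numbers $\frac12r^\top u_l$ and $r^\top v_l$.

Call a residual *long* if its norm exceeds $1/3$. We claim that at least $d/2$ of the $2d$ residuals are long. Otherwise, let $\Pi$ project onto the orthogonal complement of those $u_k$ and $v_k$ whose residuals are long. Its rank exceeds $d/2$. In $P\Pi=\sum_k(Pu_k)u_k^\top\Pi$, the terms with long residuals vanish, so $\|P\Pi\|_F\le\sqrt d/3$. Likewise $\|R\Pi\|_F\le\sqrt d/3$. Since $P-2R=\frac32I$, we get

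$$
\tfrac32\sqrt{d/2}<\|(P-2R)\Pi\|_F\le\sqrt d,
$$

a contradiction.

Fix a long residual $r$. The terms of (4) smaller than $c\|r\|/(4\sqrt d)$ sum to at most $c\sqrt d\,\|r\|/2$. If $n$ terms remain, Cauchy–Schwarz bounds their sum by $\sqrt{2n}\,\|r\|$. Hence $n\ge c^2d/8$.

It follows that at least $c^2d^2/16$ blocks have a mean of absolute value at least $c/(24\sqrt d)$. Each contains an entry at least that large, so we can take $c_0=c^2/24$. ∎

In this example,

$$
\sum_{i,j}|S_{ij}(A)|^p\ge c_0^{1+p}d^{2-p/2},\qquad\sum_{i,j}|K_{ij}|^p=4d\,(3/2)^p .
$$

Taking $d=\lfloor D/2\rfloor$ proves the lower bound of Theorem 2 for $0\le p\le2$ and $D\ge2$. For $D=1$, take $X=[1\ \ 1]$ and $Y=[1\ \ {-1}]$. Every $A$ has a diagonal score error of size at least $1$, so the ratio is at least $2^{-p-1}$.

### 4.2 Concentrating small changes on a few scores

**Proposition 2.** *For every $D\ge1$ and $s>0$, there are $X,Y\in\mathbf R^{D\times2D}$ whose columns have squared norm $s$, with $|K_{ij}|\le s\sqrt{8/D}$ for all $i,j$, such that:*

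*(a) every matrix $A$ has $\mathbf E_iS_{ii}(A)=-s$;*

*(b) every $Q\in\mathcal O_D$ has $\|Qx_i-y_i\|^2\ge s$ for at least a third of the objects.*

*Proof.* Let $H$ be an orthogonal matrix with entries bounded by $\sqrt{2/D}$, such as the discrete cosine transform. Set $X=\sqrt s\,[I\ \ H]$ and $Y=\sqrt s\,[I\ \ {-H}]$. The diagonal blocks of $K$ vanish, and its other blocks are $2sH$ and $2sH^\top$.

Since $XY^\top=0$, we have $\sum_i(Ax_i)^\top y_i=\operatorname{tr}(AXY^\top)=0$, which gives (a). For orthogonal $Q$, the numbers $\|Qx_i-y_i\|^2=-2S_{ii}(Q)$ therefore have mean $2s$. They are at most $4s$, which gives (b). ∎

For $s=1$ and $p\ge2$, Jensen's inequality gives $\sum_i|S_{ii}(A)|^p\ge2D$, while $\sum_{i,j}|K_{ij}|^p\le2D^2(8/D)^{p/2}$. The ratio is at least $8^{-p/2}D^{p/2-1}$. This completes the lower bound of Theorem 2 for powers, and hence for losses equivalent to them.

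### 4.3 Combining rare changes with small noise

The next example has a rare population and a common one. Dot products between the two are preserved exactly. However, rare queries require the alignment to shrink certain directions, while common queries require it to stretch the same directions.

*Proof of Theorem 3(b).* Let $d=\lfloor(D-1)/2\rfloor$, so that $D/4\le d\le D/2$. Put $\gamma=\sqrt3/2$ and $\lambda=\sqrt{2\delta/3}$, and choose a rational $\mu\in[\frac13\sqrt{D\eta},\frac12\sqrt{D\eta}]$. We work in $\mathbf R^d\oplus\mathbf R^d\oplus\mathbf R\subseteq\mathbf R^D$.

Divide mass $\mu$ equally among the $2d$ rare types $(k,\pm)$, given by

$$
x=(e_k,0,0),\qquad y=(\tfrac12e_k,\pm\gamma e_k,0).
$$

Divide mass $1-\mu$ equally among the common types $\xi\in\{\pm d^{-1/2}\}^d$, given by

$$
x=\big(\tfrac\lambda2\xi,\,0,\,\sqrt{1-\lambda^2/4}\big),\qquad y=\big(\lambda\xi,\,0,\,\sqrt{1-\lambda^2}\big).
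$$

All vectors have unit norm. Between a rare and a common object, $K$ vanishes. Between common objects, it equals $\frac34\lambda^2(1-\xi^\top\xi')\in[0,\delta]$. Between rare objects, it is nonzero only for the types $(k,+)$ and $(k,-)$. Those pairs have total mass $\mu^2/(2d)\le\eta$, so the embeddings are $(\delta,\eta)$-close.

The types $(k,+)$ and $(k,-)$ have the same $x$, and their targets are $\sqrt3$ apart. Under any $A$, one of them has squared error at least $3/4$. This accounts for mass $\mu/2\ge\sqrt{D\eta}/6$.

For the scores, fix $k$ and let $\alpha=A_{kk}$. Let $\xi,\xi'$ differ only in coordinate $k$, with $\xi_k>0$. Direct substitution gives

$$
S_{(k,\pm),\xi}-S_{(k,\pm),\xi'}=(2\alpha-1)\frac\lambda{\sqrt d},\qquad
\frac12\sum_\pm\big(S_{\xi,(k,\pm)}-S_{\xi',(k,\pm)}\big)=\Big(\frac\alpha2-1\Big)\frac\lambda{\sqrt d}.
$$

Because $(2\alpha-1)-4(\alpha/2-1)=3$, one of the two coefficients has absolute value at least $3/5$. One of the eight score errors displayed therefore has absolute value at least $3\lambda/(10\sqrt d)\ge\frac13\sqrt{\delta/D}$.

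As $k$ and $\{\xi,\xi'\}$ vary, these groups of eight partition the ordered pairs consisting of one rare and one common type. All such pairs have equal mass, and their total mass is $2\mu(1-\mu)\ge\mu$. The large errors thus have mass at least $\mu/8\ge\sqrt{D\eta}/24$. ∎

## 5 Conclusion & future work

The Procrustes bound on aligned vectors extends, with the same constant, to a precisely determined class of robust losses. The dimension-free bound on scores extends to no inequivalent loss, and dropping orthogonality does not change its worst-case order.

Several questions remain. Our upper bounds prove existence, and we have not analyzed the cost of computing the alignments. The lower bounds in Section 4 hold for unit vectors, but the two characterizations of losses use vectors of arbitrary length. Under normalization, the class of valid losses and the optimal constants may differ.

## A Proofs and additional theory

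Section A.1 proves all the upper bounds. Sections A.2 and A.3 show that the conditions on the loss in Theorems 1 and 2 are necessary.

### A.1 Proofs of the upper bounds

Let $z_i=(x_i,y_i)\in\mathbf R^{2D}$ and $J=\operatorname{diag}(I_D,-I_D)$, and consider the closed matrix group $\mathcal G=\{G:G^\top JG=J\}$. For $G\in\mathcal G$, write $\zeta_i=Gz_i$ and $s_i=\|\zeta_i\|^2$. Then

$$
K_{ij}=\zeta_i^\top J\zeta_j,\qquad\text{so}\qquad K_{ij}^2\le s_is_j. \tag{5}
$$

The first lemma chooses $G$ so that $K$ controls the $s_i$ in turn.

**Lemma 1.** *Let $\theta:[0,\infty)\to[0,\infty)$ be continuous, with $\theta(0)=0$ and $\int_0^1\theta(t)\,dt/t<\infty$. Put $w_i=\theta(s_i)/s_i$, with $w_i=0$ if $s_i=0$, and $M=\mathbf E_i[w_i\zeta_i\zeta_i^\top]$. For every $\varepsilon>0$, there is $G\in\mathcal G$ such that*

$$
\frac{(\mathbf E_i\,\theta(s_i))^2}{2D}\le\|M\|_F^2\le\mathbf E_{i,j}[w_iw_jK_{ij}^2]+\varepsilon .
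$$

*Proof.* The first inequality holds for every $G$, since $\operatorname{tr}M=\mathbf E_i\theta(s_i)$ and $(\operatorname{tr}M)^2\le2D\|M\|_F^2$.

Let $\phi(s)=\int_0^s\theta(t)\,dt/t$ and $F(G)=\mathbf E_i\phi(\|Gz_i\|^2)\ge0$. For $\rho>0$, the continuous coercive function $F(G)+\rho\|G\|_F^2$ has a minimizer $G_\rho$ on $\mathcal G$. For every $G'\in\mathcal G$,

$$
\rho\|G_\rho\|_F^2\le F(G')-\inf_{\mathcal G}F+\rho\|G'\|_F^2 .
$$

Letting $\rho\to0$ and then optimizing over $G'$ shows that $\rho\|G_\rho\|_F^2\to0$.

Let $Z$ be symmetric with zero diagonal $D\times D$ blocks. Then $ZJ=-JZ$, so $e^{tZ}\in\mathcal G$. Differentiating the objective along $e^{tZ}G_\rho$ at $t=0$ gives

$$
\operatorname{tr}\big(Z(M+\rho\,G_\rho G_\rho^\top)\big)=0 .
$$

Here objects with $z_i=0$ contribute nothing, and $\phi$ is differentiable at every other $s_i$. Since $Z$ is arbitrary, the off-diagonal block of $M$ satisfies $\|M_{12}\|_F\le\rho\|G_\rho\|_F^2$. By (5),

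$$
\mathbf E_{i,j}[w_iw_jK_{ij}^2]=\operatorname{tr}(JMJM)=\|M\|_F^2-4\|M_{12}\|_F^2 .
$$

Taking $\rho$ small proves the lemma. ∎

The second lemma converts $G$ into an orthogonal alignment.

**Lemma 2.** *For every $G\in\mathcal G$, there are $Q\in\mathcal O_D$, a random $\tilde Q\in\mathcal O_D$ taking finitely many values, and a matrix $B$ of operator norm at most $\sqrt2$ such that, for all $i,j$,*

$$
\|Qx_i-y_i\|^2\le2s_i,\qquad S_{ij}(Q)=\zeta_i^\top B\zeta_j,\qquad\mathbf E_{\tilde Q}\|\tilde Qx_i-y_i\|^2\le s_i .
$$

*Proof.* Since $G^{-1}=JG^\top J$, the positive definite matrix $P=G^\top G$ satisfies $JPJ=P^{-1}$. Hence $J(\log P)J=-\log P$, so the diagonal blocks of $\log P$ vanish. Write its upper-right block as $-U^\top\Sigma V$, with $U,V\in\mathcal O_D$ and $\Sigma$ diagonal and nonnegative.

In the coordinates $(Ux,Vy)$, the vectors $(e_k,-e_k)$ and $(e_k,e_k)$ are eigenvectors of $\log P$ with eigenvalues $\Sigma_{kk}$ and $-\Sigma_{kk}$. Let $T=e^{\Sigma/2}$, whose diagonal entries $t_k$ are at least $1$. For every $z=(x,y)$,

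$$
\|Gz\|^2=\|a\|^2+\|b\|^2,\qquad a=\frac{T(Ux-Vy)}{\sqrt2},\quad b=\frac{T^{-1}(Ux+Vy)}{\sqrt2}. \tag{6}
$$

Set $Q=V^\top U$. Then $\|Qx_i-y_i\|^2=2\|T^{-1}a_i\|^2\le2s_i$. Since $Vy_j=(Tb_j-T^{-1}a_j)/\sqrt2$,

$$
S_{ij}(Q)=(Ux_i-Vy_i)^\top Vy_j=a_i^\top(b_j-T^{-2}a_j).
$$

This bilinear form has norm at most $\sqrt2$. By (6), the map $Gz\mapsto(a,b)$ is a linear isometry, which gives $B$.

Finally, let $\tilde Q=V^\top\operatorname{diag}(\sigma)U$, where the signs $\sigma_k$ are independent and equal $-1$ with probability $1/(2t_k^2)$. Then

$$
\mathbf E_{\tilde Q}\|\tilde Qx-y\|^2=\sum_k\Big[\Big(1-\frac1{2t_k^2}\Big)(Ux-Vy)_k^2+\frac1{2t_k^2}(Ux+Vy)_k^2\Big].
$$

Because $1-1/(2t_k^2)\le t_k^2/2$, this is at most $\|Gz\|^2$ by (6). ∎

*Proof of sufficiency in Theorem 1.* Let $\psi$ be admissible. By definition, $\psi(s)/s$ is nonincreasing and $\psi(s)\psi(t)\le\psi(\sqrt{st})^2$. Taking supporting lines on the log–log scale shows that, on $(0,\infty)$, $\psi$ is an infimum of functions $cs^\alpha$ with $0\le\alpha\le1$. As $\psi(0)=0$, it is therefore concave on $[0,\infty)$.

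For $L>0$, the loss $\theta(s)=\min\{\psi(s),Ls\}$ is also admissible and satisfies the hypotheses of Lemma 1. Take $G$ from that lemma. When $K_{ij}\ne0$, (5) gives

$$
w_iw_jK_{ij}^2\le\left(\frac{\theta(\sqrt{s_is_j})}{\sqrt{s_is_j}}\right)^2K_{ij}^2\le\theta(|K_{ij}|)^2\le\psi(|K_{ij}|)^2 .
$$

By Lemma 2, Jensen's inequality and Lemma 1,

$$
\mathbf E_{\tilde Q}\mathbf E_i\,\theta(\|\tilde Qx_i-y_i\|^2)\le\mathbf E_i\,\theta(s_i)\le\sqrt{2D\big(\mathbf E_{i,j}\psi(|K_{ij}|)^2+\varepsilon\big)} .
$$

Letting $\varepsilon\to0$ shows that the compact set

$$
\Big\{Q\in\mathcal O_D:\ \mathbf E_i\,\theta(\|Qx_i-y_i\|^2)\le\sqrt{2D\,\mathbf E_{i,j}\psi(|K_{ij}|)^2}\Big\}
$$

is nonempty. These sets decrease as $L$ increases, so they have a common point. Since $\theta\uparrow\psi$, that point satisfies (3) with $C=\sqrt2$. The infimum is attained because $\psi$ is lower semicontinuous. Passing to an equivalent loss changes only the constant. ∎

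*Proof of the upper bound in Theorem 2.* We show that, for every $p\ge0$,

$$
\min_{Q\in\mathcal O_D}\mathbf E_{i,j}|S_{ij}(Q)|^p\le2^{p/2}(2D)^{|1-p/2|}\,\mathbf E_{i,j}|K_{ij}|^p. \tag{7}
$$

First let $p>0$. Apply Lemma 1 with $\theta(s)=s^{p/2}$ and $\varepsilon<1$, and take $Q$ and $B$ from Lemma 2. Define

$$
\tilde K_{ij}=\frac{K_{ij}}{\sqrt{s_is_j}},\qquad\tilde S_{ij}=\frac{S_{ij}(Q)}{\sqrt{2s_is_j}},\qquad\langle h\rangle=\mathbf E_{i,j}\big[(s_is_j)^{p/2}h_{ij}\big],
$$

where both ratios are $0$ if $s_is_j=0$. The ratios lie in $[-1,1]$. Write $\kappa=\|M\|_F^2$ and $\beta=\mathbf E_{i,j}|K_{ij}|^p=\langle|\tilde K|^p\rangle$. The lemmas give

$$
\langle1\rangle\le2D\kappa,\qquad\kappa\le\langle\tilde K^2\rangle+\varepsilon,\qquad\langle\tilde S^2\rangle=\tfrac12\operatorname{tr}(B^\top MBM)\le\kappa .
$$

If $p\le2$, then $\kappa\le\beta+\varepsilon$, and Hölder's inequality gives

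$$
\langle|\tilde S|^p\rangle\le\kappa^{p/2}(2D\kappa)^{1-p/2}\le(2D)^{1-p/2}(\beta+\varepsilon).
$$

If $p>2$, then $\langle|\tilde S|^p\rangle\le\kappa$, and Hölder's inequality gives $\kappa\le\beta^{2/p}(2D\kappa)^{1-2/p}+\varepsilon$. Thus either $\kappa\le\sqrt\varepsilon$ or

$$
\kappa\le(1-\sqrt\varepsilon)^{-p/2}(2D)^{p/2-1}\beta .
$$

Since $\mathbf E_{i,j}|S_{ij}(Q)|^p=2^{p/2}\langle|\tilde S|^p\rangle$, letting $\varepsilon\to0$ proves (7) for $p>0$.

For $p=0$, choose $p_n\downarrow0$ such that the corresponding minimizers $Q_n$ converge to some $Q$. Whenever $S_{ij}(Q)\ne0$, we have $|S_{ij}(Q_n)|^{p_n}\to1$. Taking limits in (7) finishes the proof. ∎

*Proof of Theorem 3(a).* Fix $\tau>\tau_0>2\sqrt D\,\delta$. Choose a continuous $\theta$ with values in $[0,1]$ that vanishes on $[0,\tau_0]$ and equals $1$ on $[\tau,\infty)$. Apply Lemma 1, and let $m=\mathbf E_i\theta(s_i)$.

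If $|K_{ij}|\le\delta$, then $w_iw_jK_{ij}^2\le\theta(s_i)\theta(s_j)/(4D)$. For every other pair, (5) gives $w_iw_jK_{ij}^2\le1$. Hence

$$
\frac{m^2}{2D}\le\frac{m^2}{4D}+\eta+\varepsilon,\qquad\text{so}\qquad m\le2\sqrt{D(\eta+\varepsilon)} .
$$

The set $\mathcal I=\{i:s_i\le\tau\}$ omits at most a fraction $m$ of the objects. For $i,j\in\mathcal I$, Lemma 2 gives $\|Qx_i-y_i\|^2\le2\tau$ and $|S_{ij}(Q)|\le\sqrt2\,\tau$. Let $\varepsilon\to0$ and $\tau\downarrow2\sqrt D\,\delta$, passing to a subsequence along which $\mathcal I$ is constant and $Q$ converges. ∎

### A.2 Necessity in Theorem 1

We need an observation on approximate concavity (see Ng and Nikodem, 1993).

**Lemma 3.** *Let $f:\mathbf R\to\mathbf R$ be nondecreasing, and suppose that $f(\frac{u+v}2)\ge\frac{f(u)+f(v)}2-c$ for all $u,v$. Then there is a concave $\hat f$ with $f\le\hat f\le f+2c$.*

*Proof.* On an interval $[u,v]$, let $h$ be the chord of $f$ minus $f$. It is bounded and vanishes at the endpoints. Each point of the interval is the midpoint of an endpoint and another point of the interval. Thus $\sup h\le\frac12\sup h+c$, and every chord lies below $f+2c$. In one variable, the pointwise supremum of the chords is the least concave majorant. Take it as $\hat f$. ∎

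*Part (c).* Take any finite list of vectors in $\mathbf R^D$. For each vector $r$ in the list, create the two objects $(r,0)$ and $(0,r)$. Both have squared error $\|r\|^2$ under every $Q$. If $r,r'$ are drawn independently and uniformly from the list, (3) implies

$$
\big(\mathbf E\,\psi(\|r\|^2)\big)^2\le\frac{C^2D}2\,\mathbf E\,\psi(|r^\top r'|)^2. \tag{8}
$$

The list $\sqrt s\,e_1,\dots,\sqrt s\,e_D$, with $\psi(s)>0$, gives $C\ge\sqrt2$ in every dimension.

*Part (a).* Suppose that $C=\sqrt2$. Apply (8) in dimension two to three vectors of squared norm $s$ at mutual angles $2\pi/3$. This gives

$$
\psi(s)^2\le\tfrac23\psi(s)^2+\tfrac43\psi(s/2)^2,
$$

so $\psi(s)\le2\psi(s/2)$. In particular, $\psi$ is positive on $(0,\infty)$, and $f(u)=\log\psi(e^u)$ is finite.

Next apply (8) in dimension one to the list $\sqrt s,\sqrt t$. After cancellation, we obtain $\psi(s)\psi(t)\le\psi(\sqrt{st})^2$. Lemma 3 with $c=0$ shows that $f$ is concave. Its slopes are nonnegative by monotonicity. Every slope to the right of $u$ is at most the slope over $[u-\log2,u]$, which is at most $1$. Hence $\psi$ is admissible.

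*Part (b).* Suppose that (3) holds with a finite $C$. Given $0<t\le s$, apply Proposition 2 with $D=\lceil8s^2/t^2\rceil\le9s^2/t^2$. All dot-product errors are at most $t$, so

$$
\psi(s)\le9C\,(s/t)\,\psi(t). \tag{9}
$$

Again $\psi$ is positive on $(0,\infty)$, and $f(u)=\log\psi(e^u)$ is finite.

In dimension one, give masses $\mu,\nu$ to the types $(a,a)$ and $(b,-b)$, where $a,b>0$. The only orthogonal maps are $\pm1$, so (3) gives

$$
\min\{\mu\psi(4a^2),\nu\psi(4b^2)\}\le C\sqrt{2\mu\nu}\,\psi(2ab).
$$

By homogeneity and continuity in $(\mu,\nu)$, this holds for all positive $\mu,\nu$. Equalizing the two terms on the left yields

$$
\sqrt{\psi(4a^2)\psi(4b^2)}\le\sqrt2\,C\,\psi(2ab)\le\sqrt2\,C\,\psi(4ab).
$$

Lemma 3 therefore applies with $c=\log(\sqrt2\,C)$. By monotonicity and (9), for $u\le v$,

$$
-2c\le\hat f(v)-\hat f(u)\le v-u+\log(9C)+2c .
$$

Since $\hat f$ is concave, a negative slope would violate the left inequality as $v\to\infty$. A slope above $1$ would violate the right inequality as $u\to-\infty$. Thus $s\mapsto\exp\hat f(\log s)$, extended by $0$ at $0$, is an admissible loss equivalent to $\psi$. ∎

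### A.3 Necessity in Theorem 2

Suppose that $\Lambda^{\rm lin}_\ell(D)\le\Lambda$ for some $D$ and some finite $\Lambda\ge1$. We show that $\ell$ is equivalent to a power. All vectors below lie on the first coordinate axis, so the scores depend only on $\alpha=A_{11}$. Let $a,b>0$.

First give masses $\mu,\nu$ to the types $(a,a)$ and $(b,-b)$. The dot-product error is $2ab$ between types and $0$ within them. The score errors within the types are $(\alpha-1)a^2$ and $-(\alpha+1)b^2$. Since $\max\{|\alpha-1|,|\alpha+1|\}\ge1$,

$$
\min\{\mu^2\ell(a^2),\nu^2\ell(b^2)\}\le2\Lambda\mu\nu\,\ell(2ab). \tag{10}
$$

Next give masses $\mu,\nu$ to the types $(2a,a)$ and $(b,2b)$. The dot-product error is $0$ between types, and it is $3a^2$ or $-3b^2$ within them. The two score errors between types are $2(2\alpha-1)ab$ and $(\alpha-2)ab$. At least one has absolute value at least $ab$, so

$$
\mu\nu\,\ell(ab)\le\Lambda\big(\mu^2\ell(3a^2)+\nu^2\ell(3b^2)\big). \tag{11}
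$$

As before, both inequalities extend to all positive $\mu,\nu$. If $\ell(3b^2)=0$ for some $b>0$, dividing (11) by $\mu$ and letting $\mu\to0$ gives $\ell(ab)=0$ for every $a$, which is impossible. Hence $f(u)=\log\ell(e^u)$ is finite.

Equalize the two terms on the left of (10), and separately the two terms on the right of (11). With $c=\log(2\Lambda)$, we obtain for all $u,v$

$$
f\Big(\frac{u+v}2-\log3\Big)-c\le\frac{f(u)+f(v)}2\le f\Big(\frac{u+v}2+\log2\Big)+c. \tag{12}
$$

Apply the right inequality to $(u+\log6,-u)$ and the left inequality to $(u,-u)$, and subtract. This gives $f(u+\log6)-f(u)\le c'$ with $c'$ independent of $u$. The two outer terms of (12) therefore differ by at most $c'+2c$. They are the same for the pairs $(u,v)$ and $(u+v,0)$. Consequently $f_0=f-f(0)$ satisfies

$$
|f_0(u+v)-f_0(u)-f_0(v)|\le c''\doteq2c'+4c .
$$

We finish with the argument of Hyers (1941). Consecutive terms of the sequence $2^{-n}f_0(2^nu)$ differ by at most $2^{-n-1}c''$. The sequence thus converges to a limit $g(u)$ with $|g(u)-f_0(u)|\le c''$. The function $g$ is additive by the last display, and it is nondecreasing because $f$ is. Hence $g(u)=pu$ for some $p\ge0$, and $\ell$ is equivalent to $t^p$. ∎
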